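# Instrumental regression without excluded instruments: identification by the prior and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Florens and Simoni (2012) identify an instrumental regression by requiring the conditional expectation operator to be one-to-one on the reproducing kernel Hilbert space of a Gaussian prior. We show that this condition can hold when there is no excluded instrument at all. We take $q$ exogenous regressors that are uniform on a torus, an endogenous regressor that is binary or periodic, and a prior whose Hilbert space is Sobolev of order $s>p/2$, where $p$ is the number of continuous regressors. For a first stage drawn from a Matérn field of smoothness $\gamma$, the condition holds almost surely if $\gamma\le s$ and fails if $\gamma>s$. When the first stage is known and satisfies quantitative roughness and smoothness conditions of order $\gamma<s$, with degree of ill-posedness $a$, the minimax rate on the Sobolev ball is $n^{-s/(2t+p)}$ with $t=s(s+a)/(s-\gamma)$. The regularized posterior mean attains it. For a binary endogenous regressor we also find the minimax rate over a class of unknown rough first stages. It is unchanged if $\gamma\le 2s^2/(2s+q)$ and is slower by a power of $n$ otherwise.

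*JEL classification:* C11, C14, C26

*Keywords:* Instrumental regression; Exclusion restriction; Completeness; Regularized posterior; Minimax rate

## 1. Introduction

A structural function of an endogenous regressor $D$ and exogenous regressors $X$ is usually recovered with the help of a variable that shifts $D$ and is excluded from the structural equation. This paper is about the model in which no such variable is available:

$$Y=\varphi(X,D)+U,\qquad \mathbb E(U|X)=0. \tag{1}$$

The regressors are $Z=(X,D)$ and the only instruments are $W=X$. The function $\varphi$ solves

$$\mathbb E(Y|X)=K\varphi,\qquad K\varphi:=\mathbb E(\varphi(Z)|X). \tag{2}$$

The completeness condition of Newey and Powell (2003) fails badly, since $b-Kb$ is in the null space of $K$ for every square integrable $b(X,D)$. Any effect of $D$ is therefore compatible with the data.

Florens and Simoni (2012), hereafter FS, do not assume completeness. They place a Gaussian prior with covariance operator $\Omega_0$ on $\varphi$, and their Assumption 5 asks only that $K\Omega_0^{1/2}$ be one-to-one. This means that $K$ is one-to-one on the reproducing kernel Hilbert space (RKHS) of the prior. They note that the condition is weaker than completeness, without giving an example. We ask how much weaker it is. Can it hold in model (1), and if so, how well can $\varphi$ be estimated?

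It can hold, provided that the law of $D$ given $X=x$ is a rougher function of $x$ than the elements of the RKHS. The fine-scale variation of $X$ then shifts $D$ and has almost no direct effect on $Y$. We locate the threshold, compute the minimax rate, and show that the regularized posterior of FS attains it. With an excluded instrument the familiar rate is $n^{-s/(2(s+a)+p)}$, see Hall and Horowitz (2005) and Chen and Reiss (2011). Under our conditions, doing without one multiplies $s+a$ by $s/(s-\gamma)$, where $\gamma$ is the regularity of the first stage.

The literature on estimation without completeness does not give these rates. Babii and Florens (2017) estimate the projection of $\varphi$ on the orthogonal complement of the null space of $K$. Meunier et al. (2024) and Baquet and Van Bever (2026) estimate the solution of minimal RKHS norm under a link condition. When $K$ is one-to-one on the RKHS, that condition gives $\|K\varphi\|\ge\|L\varphi\|$ on the RKHS for a bounded one-to-one operator $L$. By density this implies completeness, so it cannot hold in our identified models.

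The idea of exploiting an irregular first stage has several antecedents. Regression discontinuity and kink designs use it to identify an effect at one threshold (Hahn et al., 2001; Card et al., 2015). Escanciano et al. (2016), Tsyawo (2023) and Gao and Wang (2023) dispense with exclusion restrictions when the structural equation is linear or has an index form. The closest work we know is in spatial statistics. Paciorek (2010) stresses the relative scales of exposure and confounder, and Datta and Stein (2025) give smoothness thresholds for estimating a constant slope between Gaussian fields by local differencing. We use the same differencing idea. What is new here is the recovery of an entire nonseparable function, with matching upper and lower bounds on the rate.

Section 2 presents the model. Section 3 treats identification and the regularized posterior when $K$ is known. Section 4 deals with an unknown operator and Section 5 concludes. Proofs are collected in the Appendix.

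## 2. The model

Let $X$ take values in the torus $\mathbb T^q=(\mathbb R/\mathbb Z)^q$. The regressor $D$ takes values either in $\mathbb T^r$ or in $\{-1,1\}$. In the binary case we set $r=0$. Let $p=q+r$, let $\nu$ be the uniform distribution on the range of $D$, and let $f(d|x)$ be the conditional density of $D$ with respect to $\nu$. We call $f$ the *first stage*.

**Assumption 1.** The sample $(y_i,x_i,d_i)$, $i=1,\dots,n$, is i.i.d. The variable $X$ is uniform and $f$ is bounded above and away from zero. The reduced form error $\varepsilon=Y-K\varphi_*(X)$ satisfies $\mathbb E(\varepsilon|X)=0$ and $\mathbb E(\varepsilon^2|X)\le1$.

We write $\|\cdot\|$ for the norm of $L^2(dx\,d\nu)$. It is equivalent to the $L^2$ norm under the law of $Z$.

Let $e_0=1,e_1,e_2,\dots$ be the real trigonometric basis of $L^2(\nu)$ and let $\mu_j$ be the length of the frequency vector of $e_j$. In the binary case the basis consists of $e_0$ and $e_1(d)=d$, with $\mu_1=1$. For $u=\sum_{j\ge1}u_je_j$, put $|u|_\beta^2=\sum_{j\ge1}\mu_j^{2\beta}u_j^2$. Every $\varphi$ can be written as

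$$\varphi(x,d)=g(x)+b(x,d),\qquad b(x,d)=\sum_{j\ge1}b_j(x)e_j(d).$$

With $\pi_j(x)=\mathbb E(e_j(D)|X=x)$, we have

$$K\varphi=g+\sum_{j\ge1}b_j\pi_j. \tag{3}$$

Let $\mathcal H$ be the Sobolev space of order $s$, with squared norm

$$\|\varphi\|_{\mathcal H}^2=\|g\|_{H^s}^2+\sum_{j\ge1}\big(\|b_j\|_{H^s}^2+\mu_j^{2s}\|b_j\|^2\big).$$

## 3. Bayesian analysis

**Assumption 2.** We have $s>p/2$. The prior is $\varphi|\sigma^2\sim\mathcal{GP}(0,\sigma^2\Omega_0)$, and the RKHS of $\Omega_0$ is $\mathcal H$ with an equivalent norm.

Periodic Matérn priors are the leading example. We keep $\sigma^2$ fixed. In this notation, Assumption 4 of FS says that $\varphi_*\in\mathcal H$, and their Assumption 5 says that $K$ is one-to-one on $\mathcal H$.

### 3.1. Identification

We measure roughness by local polynomial residuals. For $\delta$ a negative power of two, partition $\mathbb T^q$ into dyadic cubes of side $\delta$, called *cells*. Let $P^i_\delta$ be the orthogonal projection on functions that are polynomials of degree at most $i$ on each cell, and let $R^i_\delta=I-P_\delta^i$. Fix $m=\lceil 2s\rceil$. For $\gamma>0$, a dyadic cube $Q$ of side at least $\delta$, and a function $u$ of $d$ alone, define

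$$V^i_{\delta,Q}(u)=\frac{1}{\delta^{2\gamma}|Q|}\int_Q(R^i_\delta Ku)^2\,dx,\qquad T_{\delta,Q}=\sum_{j\ge1}V^m_{\delta,Q}(e_j).$$

Thus $V^i_{\delta,Q}(u)$ is a normalized quadratic variation of $x\mapsto\mathbb E(u(D)|X=x)$ on $Q$. Throughout, $a\ge0$ is a constant, and $a=0$ when $D$ is binary.

Our main example is a random first stage. Let $\chi_k$, $k\in\mathbb Z^q$, be the real trigonometric basis on $\mathbb T^q$, let the $\xi_{jk}$ be independent standard normal variables, and set

$$\pi_j=\mu_j^{-a}G_j,\qquad G_j=\sum_k(1+|k|)^{-\gamma-q/2}\xi_{jk}\chi_k,\qquad f=1+\sum_{j\ge1}\pi_je_j, \tag{4}$$

with $a>r/2$ if $r\ge1$. The Gaussian field $f$ is continuous, so the event $\sup|f-1|\le1/2$ has positive probability. A draw from (4) conditional on this event is called a *Matérn first stage*. It is drawn once and then held fixed.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

(i) *Let $0<\gamma\le s$. Suppose there are $c,C>0$ such that, for every dyadic cube $Q$ and every finite combination $u$ of $e_1,e_2,\dots$,*

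$$\liminf_{\delta\to0}V^{2m}_{\delta,Q}(u)\ge c|u|_{-a}^2,\qquad \limsup_{\delta\to0}T_{\delta,Q}\le C. \tag{5}$$

*Then $K$ is one-to-one on $\mathcal H$.*

(ii) *For a Matérn first stage, almost surely, $K$ is one-to-one on $\mathcal H$ if and only if $\gamma\le s$.*

With a smoother prior, even an analytic first stage can be rough enough. The next example lies outside the periodic setting. It uses the squared exponential covariance that FS adopt in their simulations.

**Proposition 1.** *Let $X$ have a positive density on an interval, let $D\in\{0,1\}$, and write $\varphi=g(X)+b(X)D$. Give $g$ and $b$ independent Gaussian priors with covariance $\exp(-(x-x')^2/(2\ell^2))$. If $P(D=1|X=x)$ is a probit with slope $\beta$, then $K$ is one-to-one on the RKHS when $|\beta|\ell>\sqrt2$, and is not when $|\beta|\ell<\sqrt2$. If it is a logit, $K$ is never one-to-one on the RKHS.*

### 3.2. Regularized posterior distribution

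In the rest of Section 3 the operator $K$ is known. Give $\mathcal H$ its RKHS inner product, and let $k_x\in\mathcal H$ represent the functional $\varphi\mapsto K\varphi(x)$. Since $s>p/2$, the norms of the $k_x$ are bounded. Let $\iota$ be the inclusion of $\mathcal H$ in $L^2$, and set

$$\hat{\mathcal C}=\frac1n\sum_ik_{x_i}\otimes k_{x_i},\qquad \lambda_n=\alpha_n+\frac1n .$$

The regularized posterior of FS (their equations (8) and (9)) is Gaussian with mean $\hat\varphi_\alpha$ and covariance $\sigma^2\Omega_{y,\alpha}$, where

$$\hat\varphi_\alpha=(\hat{\mathcal C}+\lambda_n)^{-1}\frac1n\sum_iy_ik_{x_i},\qquad \Omega_{y,\alpha}=\iota\,\lambda_n(\hat{\mathcal C}+\lambda_n)^{-1}\iota^*. \tag{6}$$

The choice $\alpha_n=0$ gives the exact posterior under a Gaussian likelihood. FS also show that the shrinking prior $\mathcal{GP}(0,\sigma^2\Omega_0/(n\lambda_n))$ has an exact posterior with the same mean and with covariance $\sigma^2\Omega_{y,\alpha}/(n\lambda_n)$.

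To obtain rates we need (5) to hold uniformly on shrinking cubes.

**Assumption 3.** We have $0<\gamma<s$. There are $c_1,C_1,\delta_1>0$ such that, for all dyadic $\delta\le\delta_1$, all dyadic cubes $Q$ of side at least $\delta^{1-\gamma/s}$, and all $u$ with $|u|_s<\infty$,

$$V^{2m}_{\delta,Q}(u)\ge c_1|u|_{-a}^2-\delta^{2(s-\gamma)}|u|_s^2,$$

$$V^{m}_{\delta,Q}(u)\le C_1|u|_{-a}^2+\delta^{2(s-\gamma)}|u|_s^2,\qquad T_{\delta,Q}\le C_1 .$$

This is a link condition of degree $a$, imposed on the quadratic variation of the first stage. For binary $D$ it says that the local polynomial residuals of the propensity score have root mean square of order $\delta^\gamma$ on each such cube. It resembles the self-similarity conditions used for adaptive confidence bands (Giné and Nickl, 2010).

The lower bound uses a smoothness condition instead.

**Assumption 4.** For some $C$ and all dyadic $M,N\ge1$,

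$$\sum_{M\le\mu_j<2M}\ \sum_{|k|\ge N}\langle\pi_j,\chi_k\rangle^2\le CM^{r-2a}N^{-2\gamma}.$$

**Proposition 2.** *Let $s>p/2$ and $0<\gamma<s$. A Matérn first stage satisfies Assumption 4 almost surely. It satisfies Assumption 3 almost surely if*

$$q\gamma(s+a)>rs(s-\gamma). \tag{7}$$

Condition (7) always holds for binary $D$. For continuous $D$ it ensures that each cube contains more cells than there are frequencies in $d$ to be recovered. It is not needed for identification.

From now on, put

$$t=\frac{s(s+a)}{s-\gamma}.$$

The following stability inequality takes the place of a link condition on $K$.

**Lemma 1.** *Under Assumptions 1–3, for all $M\ge1$ and $\varphi\in\mathcal H$,*

$$\|\varphi\|^2\le CM^{-2s}\big(\|\varphi\|_{\mathcal H}^2+M^{2t}\|K\varphi\|^2\big).$$

### 3.3. Asymptotic analysis

**Theorem 2.** *Let Assumptions 1–3 hold and let $0\le\alpha_n\to0$. Put $M_n=\max\{\lambda_n,(\log n)^2/n\}^{-1/(2t)}$. Uniformly over $\|\varphi_*\|_{\mathcal H}\le1$,*

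$$\|\hat\varphi_\alpha-\varphi_*\|^2=\mathcal O_p\Big(M_n^{-2s}+\frac{M_n^{p-2s}}{n\lambda_n}\Big),\qquad \operatorname{tr}\Omega_{y,\alpha}=\mathcal O_p(M_n^{p-2s}).$$

*In particular, the regularized posterior is consistent. If $\alpha_n\asymp n^{-2t/(2t+p)}$, then $\|\hat\varphi_\alpha-\varphi_*\|=\mathcal O_p(n^{-s/(2t+p)})$, and the posterior of the shrinking prior contracts at this rate.*

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold with $0<\gamma<s$, and let $\varepsilon$ be standard normal and independent of $Z$. There is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde\varphi}\ \sup_{\|\varphi_*\|_{\mathcal H}\le1}P\big(\|\tilde\varphi-\varphi_*\|\ge c\,n^{-s/(2t+p)}\big)\ge\frac18 .$$

*The infimum is over all estimators, which may use knowledge of $f$.*

**Corollary 1.** *Under Assumptions 1 and 2, for almost every Matérn first stage with $0<\gamma<s$ satisfying (7), the minimax rate with known $K$ is $n^{-s/(2t+p)}$. The regularized posterior mean attains it.*

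**Remark 1.** The optimal $\alpha_n$ is $o(n^{-1/2})$, so it lies outside the range $\alpha_n^2n\to\infty$ studied by FS. Theorem 2 also covers $\alpha_n=0$. The inconsistency of the exact posterior asserted in their Lemma 2 therefore does not occur here, in line with the results of Knapik et al. (2011) for commuting operators.

**Remark 2.** The smoothness of $\varphi_*$ is an identifying restriction and needs the same defence as an exclusion restriction. Suppose that $\varphi_*\notin\mathcal H$ and that $K\varphi_*=K\varphi^\dagger$ for some $\varphi^\dagger\in\mathcal H$. Then Theorem 2 applies to $\varphi^\dagger$, and the posterior concentrates on the wrong function.

## 4. The unknown operator case

In this section $D$ is binary. We write $\varphi=g(x)+b(x)d$ and $\pi=\mathbb E(D|X)$, so that $p=q$ and $t=s^2/(s-\gamma)$. Identification comes from the fine scales of $\pi$, which are the hardest ones to estimate.

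Let $\mathcal P$ be the set of laws satisfying Assumption 1, Assumption 3 with given constants $(c_1,C_1,\delta_1)$, and the bounds $|\pi|\le1/2$ and $\|\varphi_*\|_{\mathcal H}\le1$. Put

$$\Delta=\max\Big\{0,\ \frac{q\gamma}{2(s-\gamma)}-s\Big\},\qquad \epsilon_n=n^{-s/(2t+q+\Delta)} .$$

We use a jackknife estimator in the spirit of Angrist et al. (1999), with fine-scale functions of $X$ as instruments. Let $A$ and $A'$ be large fixed powers of two, depending only on $\mathcal P$. Take a dyadic $\delta\asymp\epsilon_n^{1/(s-\gamma)}$. Let $h$ be $A$ times the smallest dyadic number that is at least $\delta^{1-\gamma/s}$, so that $h^s\asymp\epsilon_n$. Let $\mathcal V$ be the range of $P_h^m$, and let $J(x,x')$ be the kernel of the projection $J=P^{2m}_{\delta/A'}-P_\delta^{2m}$. For functions $S,S'$ of one observation, define

$$\mathcal U(S,S')=\frac1{n(n-1)}\sum_{i\ne l}S_i\,J(x_i,x_l)\,S'_l .$$

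The estimator $\hat b\in\mathcal V$ solves

$$\mathcal U\big(v(X)D,\ Y-\hat b(X)D\big)=0\quad\text{for all }v\in\mathcal V. \tag{8}$$

It is set to zero if this system is singular. We compute $\hat b$ on one half of the sample. On the other half, $\hat g$ is the orthogonal series estimator in $\mathcal V$ of the regression of $Y-\hat b(X)D$ on $X$. Let $\hat\varphi=\hat g+\hat b\,d$.

**Theorem 4.** *Let $D$ be binary, $s>q/2$ and $0<\gamma<s$.*

(i) *Uniformly over $\mathcal P$, $\|\hat\varphi-\varphi_*\|=\mathcal O_p(\epsilon_n)$.*

(ii) *If $c_1$ is small enough and $C_1$ is large enough, depending only on $(s,\gamma,q)$, then for some $c>0$*

$$\liminf_{n\to\infty}\ \inf_{\tilde\varphi}\ \sup_{P\in\mathcal P}P\big(\|\tilde\varphi-\varphi_*\|\ge c\,\epsilon_n\big)\ge\frac14 .$$

We have $\Delta=0$ exactly when $\gamma\le2s^2/(2s+q)$. Below this threshold, estimating the operator does not change the rate, as FS find in their setting. Above it, one must go to scales so fine that the instruments are many and weak in the sense of Chao and Swanson (2005), and every estimator loses a power of $n$. Elbows caused by second-order $U$-statistics also arise for treatment effects under unconfoundedness (Robins et al., 2009; Kennedy et al., 2024). Our lower bound, like theirs, mixes over random perturbations of the propensity score.

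## 5. Conclusions

The identification condition of FS is much weaker than completeness. When the first stage is rougher than the RKHS of the prior, in the sense of (5), it identifies a nonseparable structural function with no excluded instrument. Under Assumptions 3 and 4 the regularized posterior mean then converges at a polynomial and optimal rate.

Several questions remain open. We have not determined the rate for a continuous $D$ when the first stage is unknown, or for Matérn first stages that violate (7). Our tuning parameters depend on $(s,\gamma,a)$, and Section 4 uses the known distribution of $X$.

## Appendix. Proofs

Constants $c,C>0$ may change from line to line. They do not depend on $n,\delta,h,M$ or $\varphi$. We write $\|\cdot\|_Q$ for the $L^2$ norm restricted to $x\in Q$. The operators $P^i_\delta$ and $R^i_\delta$ act on the variable $x$. We use three facts.

*Polynomial approximation.* For $i\ge m$ and $0\le\beta\le m+1$,

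$$\|R^i_\delta w\|\le C\delta^\beta\|w\|_{H^\beta},\qquad \sum_{Q}\sup_Q|R^m_hw|^2\le Ch^{2s-q}\|w\|_{H^s}^2, \tag{9}$$

where the sum is over the dyadic cubes of side $h$. These follow by scaling from the Bramble–Hilbert lemma, valid also for fractional orders (Dupont and Scott, 1980). The second bound uses $s>q/2$.

*A product inequality.* Write

$$b_j\pi_j=b_jR_\delta^m\pi_j+(R^m_\delta b_j)P^m_\delta\pi_j+(P^m_\delta b_j)P^m_\delta\pi_j .$$

The last term is annihilated by $R^{2m}_\delta$. Since $f$ is bounded, $\sum_j\pi_j^2$ is bounded, and hence so is $\sum_j(P^m_\delta\pi_j)^2$. Using (3) and the Cauchy–Schwarz inequality in $j$, we get

$$\|R^{2m}_\delta K\varphi\|_Q\le\delta^\gamma(|Q|\,T_{\delta,Q})^{1/2}\sup_{x\in Q}|b(x,\cdot)|_0+C\|R^m_\delta\varphi\|_Q . \tag{10}$$

*Assouad's lemma* (Tsybakov, 2009, Section 2.7). Let $\theta$ be uniform on a hypercube of dimension $L$. Suppose that any two laws that differ only in coordinate $l$ have Kullback–Leibler divergence, in one direction, at most $\kappa_l$, and that $L^{-1}\sum_l\kappa_l\le1/50$. By Pinsker's inequality, any estimator of $\theta$ makes at least $0.45L$ errors on average. It therefore makes at least $L/4$ errors with probability at least $1/4$.

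### A.1. Proof of Theorem 1

(i) Let $\varphi=g+b\in\mathcal H$ satisfy $K\varphi=0$. For a trigonometric polynomial, the residual under $R^m_\delta$ is $\mathcal O(\delta^{m+1})$. By (9) and density, $\|R^m_\delta\varphi\|=o(\delta^s)$.

Apply (10) to $\varphi-u$, divide by $\delta^\gamma|Q|^{1/2}$ and let $\delta\to0$. Since $\gamma\le s$, condition (5) gives

$$|u|_{-a}\le C\sup_{x\in Q}|b(x,\cdot)-u|_0 .$$

The map $x\mapsto b(x,\cdot)$ is continuous into $L^2(\nu)$. Shrink $Q$ to a point $x_0$, and then let $u\to b(x_0,\cdot)$. We obtain $|b(x_0,\cdot)|_{-a}=0$. Thus $b=0$, and $g=K\varphi=0$.

(ii) It suffices to prove almost sure statements under the unconditioned law (4). If $\gamma>s$, then $\pi_1\in H^s$ almost surely, and $e_1(d)-\pi_1(x)$ is a nonzero element of $\mathcal H$ in the null space of $K$.

Let $\gamma\le s$. Fix $i\in\{m,2m\}$ and a dyadic cube $Q$ of side $h\ge\delta$. The elements

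$$\eta_j=\delta^{-\gamma}|Q|^{-1/2}1_QR^i_\delta G_j$$

of $L^2$ are i.i.d. centred Gaussian. Let $\Lambda$ be their covariance operator. We claim that

$$c\le\operatorname{tr}\Lambda\le C,\qquad \|\Lambda\|\le C\rho,\qquad \rho:=(\delta/h)^q. \tag{11}$$

Let $\omega(y)$ be the squared distance in $L^2([0,1]^q)$ from the complex exponential of frequency $y$ to the polynomials of degree at most $i$. Then

$$\operatorname{tr}\Lambda=\delta^{-2\gamma}\sum_k(1+|k|)^{-2\gamma-q}\omega(\delta k).$$

We have $\omega(y)\le C\min(1,|y|^{2i+2})$, and $\omega\ge c$ on $1\le|y|\le2$. As $i+1>\gamma$, the bounds on the trace follow. The bound on $\|\Lambda\|$ is (9) with $\beta=\gamma+q/2<m$.

Let $\Xi$ be the matrix with entries $\langle\eta_j,\eta_l\rangle-1_{\{j=l\}}\operatorname{tr}\Lambda$. Then

$$V^i_{\delta,Q}(u)=|u|_{-a}^2\operatorname{tr}\Lambda+\sum_{j,l}u_j\mu_j^{-a}\,\Xi_{jl}\,\mu_l^{-a}u_l . \tag{12}$$

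Each entry of $\Xi$ is centred, with variance at most $2\operatorname{tr}\Lambda^2\le C\rho$. Since $\sum_j\mu_j^{-2a}<\infty$, the variable $T_{\delta,Q}$ has bounded mean and variance at most $C\rho$. For fixed $Q$, the numbers $\rho$ are summable over dyadic $\delta$. The Borel–Cantelli lemma gives (5) simultaneously for all $Q$ and $u$, and part (i) applies. ∎

### A.2. Proof of Proposition 1

The RKHS of each component consists of the restrictions of functions $w$ whose Fourier transform satisfies $\int|\hat w(\omega)|^2e^{\ell^2\omega^2/2}d\omega<\infty$. By the Cauchy–Schwarz inequality, such a function is entire and satisfies $|w(x+iy)|\le Ce^{y^2/\ell^2}$. The space is translation invariant. For $\beta\ne0$ we may therefore take the probit to be $\Phi(\beta x)$. The case $\beta=0$ is trivial.

Let $|\beta|\ell>\sqrt2$, and suppose that $g+b\,\Phi(\beta\,\cdot)=0$ on the interval. The identity extends to $\mathbb C$. Since $|\Phi(iv)|\ge ce^{v^2/2}/(1+|v|)$, we have $|b(iy)|\le Ce^{-2\eta y^2}$ for some $\eta>0$. Hence $F(z)=b(z)e^{-\eta z^2}$ is $\mathcal O(e^{-\eta|z|^2})$ on both axes. The function $F(\sqrt z)$ is then of exponential type in the upper half-plane and decays exponentially on the real line. By Carlson's theorem it vanishes (Titchmarsh, 1939, Section 5.8). Thus $b=g=0$.

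Let $|\beta|\ell<\sqrt2$. Take $b=e^{-\eta x^2}$ and $g=-b\,\Phi(\beta\,\cdot)$, with $\eta$ so small that $\kappa:=\beta^2/2+2\eta<\ell^{-2}$. From $|\Phi(u+iv)|\le1+|v|e^{v^2/2}$ we get $|g(x+iy)|\le Ce^{-\eta x^2+\kappa y^2}$. Shifting the contour gives $|\hat g(\omega)|\le Ce^{-\omega^2/(4\kappa)}$. Both $g$ and $b$ are in the RKHS, and $K\varphi=0$.

For a logit with index $\beta_0+\beta x$, take $b=e^{-\eta x^2}(1+e^{\beta_0+\beta x})$ and $g=-e^{-\eta x^2+\beta_0+\beta x}$, with $0<\eta<\ell^{-2}$. ∎

### A.3. Proof of Proposition 2

For dyadic $N$, the variables $N^{2\gamma}\sum_{|k|\ge N}\langle G_j,\chi_k\rangle^2$ have bounded means and variances of order $N^{-q}$. Their supremum over $N$ is therefore integrable. These suprema are i.i.d. in $j$, so the strong law of large numbers gives Assumption 4.

For Assumption 3 we keep the notation of A.1. Put $\tau=\delta^{s-\gamma}$, and let $\Theta$ be the diagonal matrix with entries $(1+\tau^2\mu_j^{2(s+a)})^{-1/2}$. By (12),

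$$\big|V^i_{\delta,Q}(u)-|u|_{-a}^2\operatorname{tr}\Lambda\big|\le\|\Theta\Xi\Theta\|\,\big(|u|_{-a}^2+\tau^2|u|_s^2\big). \tag{13}$$

We have $\|\Theta\|\le1$ and $\|\Theta\|_{HS}^2\le Cd_\delta$, where $d_\delta=\tau^{-r/(s+a)}$.

In law, $\Xi=\Gamma'\Lambda\Gamma-\mathbb E\,\Gamma'\Lambda\Gamma$, where $\Gamma$ has independent standard normal entries. Gaussian decoupling gives

$$\mathbb E\|\Theta\Xi\Theta\|\le2\,\mathbb E\|\Theta\Gamma'\Lambda\tilde\Gamma\Theta\|$$

for an independent copy $\tilde\Gamma$. Chevet's inequality states that

$$\mathbb E\|F_1\Gamma F_2\|\le\|F_1\|\,\|F_2\|_{HS}+\|F_1\|_{HS}\|F_2\|$$

for fixed $F_1,F_2$, see Ledoux and Talagrand (1991, Chapter 3). Apply it first to $\tilde\Gamma$ and then to $\Gamma$. With (11), this yields

$$\mathbb E\|\Theta\Xi\Theta\|\le C\big(\sqrt{\rho d_\delta}+\rho d_\delta\big).$$

If $Q$ has side at least $\delta^{1-\gamma/s}$, then $\rho\le\rho d_\delta\le\delta^\kappa$ with

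$$\kappa=\frac{q\gamma}{s}-\frac{r(s-\gamma)}{s+a}.$$

This is positive by (7). All moments of the norm of a Gaussian chaos of order two are equivalent (same reference). Hence the probability that $\|\Theta\Xi\Theta\|$ or $|T_{\delta,Q}-\mathbb ET_{\delta,Q}|$ exceeds $\delta^{\kappa/4}$ is smaller than any power of $\delta$. There are $\mathcal O(\delta^{-q})$ cubes to consider. The Borel–Cantelli lemma, (11) and (13) give Assumption 3. ∎

### A.4. Proof of Lemma 1

For bounded $M$ the claim is trivial. For large $M$, choose a dyadic $\delta\asymp M^{-t/s}$, so that $\tau:=\delta^{s-\gamma}\asymp M^{-(s+a)}$. Let $h'$ be the smallest dyadic number that is at least $\delta^{1-\gamma/s}$. Put $h=Ah'$, with $A$ a power of two to be fixed. Then $h^s\asymp\tau$.

*Step 1: piecewise polynomials.* We show that, for $A$ large enough, every $v=\sum_{j\ge1}v_j(x)e_j(d)$ with $v=P^m_hv$ and $\int|v|_s^2dx<\infty$ satisfies

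$$\delta^{-2\gamma}\|R^{2m}_\delta Kv\|^2\ge\frac{c_1}8\int|v|_{-a}^2\,dx-2\tau^2\int|v|_s^2\,dx. \tag{14}$$

Fix a cube $Q$ of side $h$ and put $B_Q^2=|Q|^{-1}\int_Q(|v|_{-a}^2+\tau^2|v|_s^2)$. Split $Q$ into cubes $Q'$ of side $h'$, with centres $x'$. On $Q'$,

$$v(x,\cdot)=v(x',\cdot)+\sum_{1\le|\beta|\le m}\Big(\frac{x-x'}h\Big)^\beta u_\beta .$$

Equivalence of norms on polynomials, applied to each $v_j$, gives $|u_\beta|_{-a}^2+\tau^2|u_\beta|_s^2\le CB_Q^2$, with $C$ independent of $A$.

For a polynomial $w$ of degree at most $m$, we have $R_\delta^{2m}(wKu)=R^{2m}_\delta(wR^m_\delta Ku)$. Each monomial in the expansion is bounded by $1/A$ on $Q'$. The upper bound of Assumption 3 therefore gives

$$\delta^{-2\gamma}\|R^{2m}_\delta Kv\|_{Q'}^2\ge|Q'|\Big(\tfrac12V^{2m}_{\delta,Q'}(v(x',\cdot))-CA^{-2}B_Q^2\Big).$$

For $A$ large, the Riemann sums $\sum_{Q'}|Q'|v_j(x')^2$ are within a factor two of $\int_Qv_j^2$, uniformly over polynomials of degree at most $m$. The lower bound of Assumption 3 then yields

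$$\delta^{-2\gamma}\|R^{2m}_\delta Kv\|_Q^2\ge\frac{c_1}4\int_Q|v|_{-a}^2-\tau^2\int_Q|v|_s^2-CA^{-2}|Q|B_Q^2 .$$

Fix $A$ with $CA^{-2}\le\min(1,c_1/8)$ and sum over $Q$. This proves (14).

*Step 2: the remainder.* Let $b_h=P_h^mb$. Apply (10) to $\varphi-b_h$ on each cube of side $h$, noting that $R^m_\delta b_h=0$. By (9),

$$\|R_\delta^{2m}K(\varphi-b_h)\|\le C(\delta^\gamma h^s+\delta^s)\|\varphi\|_{\mathcal H}\le C\delta^s\|\varphi\|_{\mathcal H}. \tag{15}$$

*Step 3: conclusion.* Put $\mathcal E^2=\|\varphi\|_{\mathcal H}^2+\delta^{-2s}\|K\varphi\|^2$. By (15), $\|R^{2m}_\delta Kb_h\|\le C\delta^s\mathcal E$. Also $\int|b_h|_s^2\le\|\varphi\|^2_{\mathcal H}$ and $\|b-b_h\|\le C\tau\|\varphi\|_{\mathcal H}$. So (14) gives $\int|b|_{-a}^2\le C\tau^2\mathcal E^2$. It follows that

$$\|b\|^2\le M^{2a}\int|b|_{-a}^2+M^{-2s}\int|b|_s^2\le CM^{-2s}\mathcal E^2 .$$

Finally, $g=K\varphi-Kb$ gives $\|g\|\le\delta^s\mathcal E+C\|b\|$, and $\delta^s\asymp M^{-t}\le M^{-s}$. ∎

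### A.5. Proof of Theorem 2

Let $\mathcal C=\mathbb E(k_X\otimes k_X)$, so that $\langle\mathcal C\varphi,\varphi\rangle=\|K\varphi\|^2$. Put $\lambda'=M_n^{-2t}\ge\lambda_n$. Lemma 1 says that

$$\|\iota\,\lambda'(\mathcal C+\lambda')^{-1}\iota^*\|\le CM_n^{-2s}.$$

The operator $(\mathcal C+\lambda')^{-1/2}(\hat{\mathcal C}-\mathcal C)(\mathcal C+\lambda')^{-1/2}$ is an average of $n$ independent centred terms, each of norm at most $C/\lambda'$. Their second moment has norm at most $C/\lambda'$ and trace at most $C/\lambda'^2$. By the operator Bernstein inequality (Minsker, 2017), the norm of the average exceeds $1/2$ with probability at most $C\lambda'^{-1}e^{-cn\lambda'}$, which tends to zero. Outside this event, $\hat{\mathcal C}+\lambda'\ge(\mathcal C+\lambda')/2$.

Let $\mathcal S=\lambda_n(\hat{\mathcal C}+\lambda_n)^{-1}$. Since $\mathcal S\le\lambda'(\hat{\mathcal C}+\lambda')^{-1}$, we get $\|\Omega_{y,\alpha}\|\le CM_n^{-2s}$. Since $\mathcal S\le I$, the $l$th eigenvalue of $\Omega_{y,\alpha}$ is also at most that of $\iota\iota^*$, which is $\mathcal O(l^{-2s/p})$. Summing the smaller of the two bounds over $l$ gives $\operatorname{tr}\Omega_{y,\alpha}\le CM_n^{p-2s}$.

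By (6),

$$\hat\varphi_\alpha-\varphi_*=-\mathcal S\varphi_*+(\hat{\mathcal C}+\lambda_n)^{-1}\frac1n\sum_i\varepsilon_ik_{x_i}.$$

The first term has squared $L^2$ norm at most $C\|\Omega_{y,\alpha}\|$, because $\mathcal S^2\le\mathcal S$. Given the $x_i$, the second term is centred, with covariance at most

$$n^{-1}(\hat{\mathcal C}+\lambda_n)^{-2}\hat{\mathcal C}\le\mathcal S/(n\lambda_n).$$

Its expected squared $L^2$ norm is thus at most $C\operatorname{tr}\Omega_{y,\alpha}/(n\lambda_n)$. All the claims follow from Markov's inequality. For the last ones, note that the stated choice of $\alpha_n$ gives $n\lambda_n\asymp M_n^p$. ∎

### A.6. Proof of Theorem 3

Take dyadic numbers $M\asymp n^{1/(2t+p)}$ and $N\asymp M^{t/s}$. Then $N^{s-\gamma}\asymp M^{s+a}$ and $N^{-\gamma}\asymp M^{s+a-t}$. Let $\bar\pi_j$ be the Fourier series of $\pi_j$ truncated to $|k|<N$. Define

$$\psi_{kj}(x,d)=\chi_k(x)\big(e_j(d)-\bar\pi_j(x)\big)$$

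for $|k|\le M$ and $M\le\mu_j<2M$. In the binary case take $j=1$ instead. There are $L\asymp M^p$ such pairs.

For any $w$ we have $\|\chi_kw\|_{H^s}\le C(\|w\|_{H^s}+M^s\|w\|)$. Summing Assumption 4 over dyadic blocks of frequencies gives

$$\sum_j\|\bar\pi_j\|_{H^s}^2\le CM^r+CM^{r-2a}N^{2(s-\gamma)}\le CM^{r+2s}.$$

Moreover, $K\psi_{kj}=\chi_k(\pi_j-\bar\pi_j)$. Hence

$$\sum_{k,j}\|\psi_{kj}\|_{\mathcal H}^2\le CM^{p+2s},\qquad \sum_{k,j}\|K\psi_{kj}\|^2\le CM^{p-2a}N^{-2\gamma}\le CM^{p+2s-2t}.$$

Let $\varphi_\theta=\eta M^{-s-p/2}\sum_{k,j}\theta_{kj}\psi_{kj}$, with independent uniform signs $\theta_{kj}$ and a small constant $\eta>0$. Then $\mathbb E\|\varphi_\theta\|_{\mathcal H}^2\le C\eta^2$, so $\varphi_\theta$ lies in the unit ball with probability at least $7/8$.

Changing $\theta_{kj}$ produces a divergence of $2n\eta^2M^{-2s-p}\|K\psi_{kj}\|^2$. The average of these divergences is at most $C\eta^2nM^{-2t-p}$, which is below $1/50$ for small $\eta$.

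Now $\langle\varphi_\theta,\chi_ke_j\rangle=\eta M^{-s-p/2}\theta_{kj}$. Estimate $\theta_{kj}$ by the sign of $\langle\tilde\varphi,\chi_ke_j\rangle$. Each error contributes at least $\eta^2M^{-2s-p}$ to $\|\tilde\varphi-\varphi_\theta\|^2$. By Assouad's lemma, $\|\tilde\varphi-\varphi_\theta\|\ge cM^{-s}$ with probability at least $1/4$. Discarding the values of $\theta$ for which $\varphi_\theta$ is outside the unit ball leaves probability at least $1/8$. ∎

### A.7. Proof of Theorem 4

In both parts, $h^s\asymp\delta^{s-\gamma}\asymp\epsilon_n$. By the definition of $\Delta$,

$$\min\big\{nh^{2s+q}\delta^{2\gamma},\ n^2h^{2s+q}\delta^{4\gamma+q}\big\}\asymp1. \tag{16}$$

Also $n\delta^q\to\infty$, because $\delta^q\asymp h^{qt/s}$ and $q<2s$.

(i) Halving the sample affects only constants. Let $v\in\mathcal V$. For large $n$, (14) gives $\|R^{2m}_\delta(v\pi)\|\ge c\delta^\gamma\|v\|$. For dyadic $\delta'\le\delta$, the bound on $T_{\delta',Q}$ gives

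$$\|R^{2m}_{\delta'}(v\pi)\|\le\|vR^m_{\delta'}\pi\|\le C\delta'^\gamma\|v\| .$$

Since $\|Jw\|^2=\|R^{2m}_\delta w\|^2-\|R^{2m}_{\delta/A'}w\|^2$, a large enough $A'$ gives

$$c\delta^\gamma\|v\|\le\|J(v\pi)\|\le C\delta^\gamma\|v\|. \tag{17}$$

The kernel $J(x,x')$ vanishes unless $x$ and $x'$ lie in the same cell, and $\int J(x,x')^2dx'\le C\delta^{-q}$.

Let $S,S'$ have conditional means $w,w'$ and conditional second moments $\bar w,\bar w'$ given $X$. Then $\mathbb E\,\mathcal U(S,S')=\langle Jw,Jw'\rangle$, and Hoeffding's decomposition gives

$$\operatorname{Var}\mathcal U(S,S')\le\frac Cn\int\big(\bar w(Jw')^2+\bar w'(Jw)^2\big)+\frac C{n^2}\iint\bar w(x)J(x,x')^2\bar w'(x')\,dx\,dx'. \tag{18}$$

Choose an orthonormal basis $(v_l)$ of $\mathcal V$, with each element supported on one cube of side $h$. It has $\mathcal O(h^{-q})$ elements, and $\sum_lv_l^2\le Ch^{-q}$. Let $\hat F$ be the matrix with entries $\mathcal U(v_lD,v_{l'}D)$. By (17), $\mathbb E\hat F\ge c\delta^{2\gamma}I$. Only $\mathcal O(h^{-q})$ entries are nonzero, so (16)–(18) give

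$$\mathbb E\|\hat F-\mathbb E\hat F\|_{HS}^2\le Ch^{-2q}\Big(\frac{\delta^{2\gamma}}n+\frac{\delta^{-q}}{n^2}\Big)\le C\delta^{4\gamma}h^{2s-q}=o(\delta^{4\gamma}).$$

Hence $\|\hat F^{-1}\|\le C\delta^{-2\gamma}$ with probability tending to one, uniformly over $\mathcal P$.

Write $\varphi_*=g+bd$ and $b_h=P_h^mb$. By (8), the coefficient vector of $\hat b-b_h$ is $\hat F^{-1}\zeta$, where $\zeta_l=\mathcal U(v_lD,Y-b_hD)$. The variable $Y-b_hD$ has a bounded conditional second moment. By (15), its conditional mean $w'$ satisfies $\|Jw'\|\le C\delta^s$. Therefore (17) gives

$$|\mathbb E\zeta|\le C\delta^{\gamma+s}\le C\delta^{2\gamma}h^s,$$

while (16) and (18) give

$$\sum_l\operatorname{Var}\zeta_l\le Ch^{-q}\Big(\frac{\delta^{2\gamma}}n+\frac{\delta^{-q}}{n^2}\Big)\le C\delta^{4\gamma}h^{2s}.$$

Together with $\|b-b_h\|\le Ch^s$, this shows that $\|\hat b-b\|=\mathcal O_p(h^s)$.

Given $\hat b$, the estimator $\hat g$ has mean $P^m_h(g+(b-\hat b)\pi)$ and integrated variance at most $Ch^{-q}(1+\|\hat b\|^2)/n$. Thus $\|\hat g-g\|=\mathcal O_p(h^s)$ as well.

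(ii) *A family of first stages.* Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^q$, and let $B$ be a large power of two. For each dyadic cube $I$ of side $B^{-l}$, with lower corner $x_I$, choose a sign $\xi_I$. Put

$$\psi_l=\sum_I\xi_I\,\psi\big(B^l(\cdot-x_I)\big),\qquad \pi=c_0\sum_{l\ge0}B^{-l\gamma}\psi_l,$$

where $c_0\|\psi\|_\infty\sum_lB^{-l\gamma}=1/2$.

For $i\in\{m,2m\}$ and every dyadic $\delta'$, Taylor's formula gives $|R^i_{\delta'}\psi_l|\le C\min\{1,(\delta'B^l)^{m+1}\}$. Summing over $l$ shows that $|R^m_{\delta'}\pi|$ is at most a constant times $\delta'^\gamma$.

Let $\kappa>0$ be the $L^2([0,1]^q)$ distance from $\psi$ to the polynomials of degree at most $2m$. For $\delta'=B^{-l}$, the root mean square of $R^{2m}_{\delta'}\pi$ on each cell is at least

$$c_0B^{-l\gamma}\Big(\kappa-C\sum_{k\ge1}B^{-k\gamma}-C\sum_{k\ge1}B^{-k(m+1-\gamma)}\Big).$$

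For $B$ large, this exceeds $c_0\kappa B^{-l\gamma}/2$. Refining the partition can only decrease the residual, so the lower bound extends to all dyadic $\delta'$ with a smaller constant. Hence Assumption 3 holds for all choices of signs, with constants depending only on $(s,\gamma,q)$.

*The hypotheses.* Take a dyadic $h\asymp\epsilon_n^{1/s}$ and $\delta=B^{-l_0}\asymp\epsilon_n^{1/(s-\gamma)}$. Write $\pi=\pi^-+\pi^+$. Here $\pi^-$ collects the levels $l<l_0$, with all signs equal to one, and $\pi^+$ collects the other levels, with independent uniform signs. Then $\|\pi^-\|_{H^s}\le C\delta^{\gamma-s}$ and $|\pi^+|\le C\delta^\gamma$. The restrictions of $\pi^+$ to distinct cells of side $\delta$ are independent and centred.

Let $\theta_Q\in\{0,1\}$ be indexed by the dyadic cubes of side $h$, and put

$$b_\theta=\eta h^s\sum_Q\theta_Q\,\psi\Big(\frac{\cdot-x_Q}h\Big),\qquad \varphi_\theta(x,d)=b_\theta(x)\big(d-\pi^-(x)\big).$$

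We have $\|b_\theta\|_{H^s}\le C\eta$. The product inequality for Sobolev norms gives

$$\|b_\theta\pi^-\|_{H^s}\le C\big(\|b_\theta\|_\infty\|\pi^-\|_{H^s}+\|b_\theta\|_{H^s}\|\pi^-\|_\infty\big)\le C\eta .$$

So $\|\varphi_\theta\|_{\mathcal H}\le1$ for small $\eta$. Let $Y=b_\theta(X)\pi^+(X)+\varepsilon$, with $\varepsilon$ standard normal and independent of $Z$. Since $K\varphi_\theta=b_\theta\pi^+$, all these laws belong to $\mathcal P$. The function $\varphi_\theta$ does not depend on the random signs. It is therefore enough to bound the risk under the sample laws mixed over $\pi^+$.

*The divergence between neighbours.* Condition on $x_1,\dots,x_n$. The mixture then factorizes over cells, and $\theta_Q$ affects only the cells inside $Q$. Consider such a cell, containing $N$ observations. Let $\mathbf d$ be their treatments, and let $z$ be the vector of the values $b_\theta(x_i)\pi^+(x_i)$ when $\theta_Q=1$.

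The law of $\mathbf d$ does not depend on $\theta_Q$. Given $\mathbf d$, the responses are $\mathcal N(0,I)$ if $\theta_Q=0$, and a mixture of $\mathcal N(z,I)$ if $\theta_Q=1$. Let $\mathrm{KL}$ be the divergence of the second joint law from the first. By convexity,

$$\mathrm{KL}\le\tfrac12\mathbb E|z|^2\le C\eta^2h^{2s}N\delta^{2\gamma}. \tag{19}$$

For a second bound, let $z'$ be an independent copy of $z$ given $\mathbf d$. We bound the divergence by $\log(1+\chi^2)$ and apply Hoeffding's lemma:

$$\mathrm{KL}\le\mathbb E\log\mathbb E\big(e^{\langle z,z'\rangle}\big|\mathbf d\big)\le\mathbb E\,|\mathbb E(z|\mathbf d)|^2+C(\eta^2h^{2s}N\delta^{2\gamma})^2 .$$

The mutual information between $\pi^+$ and $\mathbf d$ is at most the mean divergence of the law of $\mathbf d$ given $\pi^+$ from its law when $\pi^+=0$. As $|\pi^-|\le1/2$, this is at most $CN\delta^{2\gamma}$. Each $\pi^+(x_i)$ is centred and bounded by $C\delta^\gamma$, so Pinsker's inequality gives

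$$\mathbb E\big[\mathbb E(\pi^+(x_i)|\mathbf d)^2\big]\le CN\delta^{4\gamma}.$$

It follows that

$$\mathrm{KL}\le C\eta^2h^{2s}N^2\delta^{4\gamma}. \tag{20}$$

The cube $Q$ contains $(h/\delta)^q$ cells. For each of them, $\mathbb EN=n\delta^q$ and $\mathbb EN^2\le2(n\delta^q)^2$ for large $n$. By (16), (19) and (20), the divergence between neighbouring mixtures is at most

$$C\eta^2\min\big\{nh^{2s+q}\delta^{2\gamma},\ n^2h^{2s+q}\delta^{4\gamma+q}\big\}\le C\eta^2 .$$

This is below $1/50$ for small $\eta$. Estimate $\theta_Q$ by rounding the coefficient of $\tilde\varphi$ along $\psi((x-x_Q)/h)\,d$. Each error contributes at least $c\eta^2h^{2s+q}$ to the squared loss, and there are $h^{-q}$ coordinates. Assouad's lemma gives a loss of at least $ch^s\asymp\epsilon_n$ with probability at least $1/4$. ∎

## References

Angrist, J.D., Imbens, G.W., Krueger, A.B., 1999. Jackknife instrumental variables estimation. Journal of Applied Econometrics 14, 57–67.

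Babii, A., Florens, J.P., 2017. Is completeness necessary? Estimation in nonidentified linear models. arXiv:1709.03473.

Baquet, G., Van Bever, G., 2026. Nonparametric instrumental kernel regression: the well- and misspecified setting under general link conditions. arXiv:2611.21391.

Card, D., Lee, D.S., Pei, Z., Weber, A., 2015. Inference on causal effects in a generalized regression kink design. Econometrica 83, 2453–2483.

Chao, J.C., Swanson, N.R., 2005. Consistent estimation with a large number of weak instruments. Econometrica 73, 1673–1692.

Chen, X., Reiss, M., 2011. On rate optimality for ill-posed inverse problems in econometrics. Econometric Theory 27, 497–521.

Datta, A., Stein, M.L., 2025. Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. Preprint.

Dupont, T., Scott, R., 1980. Polynomial approximation of functions in Sobolev spaces. Mathematics of Computation 34, 441–463.

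Escanciano, J.C., Jacho-Chávez, D., Lewbel, A., 2016. Identification and estimation of semiparametric two-step models. Quantitative Economics 7, 561–589.

Florens, J.P., Simoni, A., 2012. Nonparametric estimation of an instrumental regression: a quasi-Bayesian approach based on regularized posterior. Journal of Econometrics 170, 458–475.

Gao, W.Y., Wang, R., 2023. IV regressions without exclusion restrictions. Preprint.

Giné, E., Nickl, R., 2010. Confidence bands in density estimation. Annals of Statistics 38, 1122–1170.

Hahn, J., Todd, P., van der Klaauw, W., 2001. Identification and estimation of treatment effects with a regression-discontinuity design. Econometrica 69, 201–209.

Hall, P., Horowitz, J.L., 2005. Nonparametric methods for inference in the presence of instrumental variables. Annals of Statistics 33, 2904–2929.

Kennedy, E.H., Balakrishnan, S., Robins, J.M., Wasserman, L., 2024. Minimax rates for heterogeneous causal effect estimation. Annals of Statistics 52, 793–816.

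Knapik, B.T., van der Vaart, A.W., van Zanten, J.H., 2011. Bayesian inverse problems with Gaussian priors. Annals of Statistics 39, 2626–2657.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

Meunier, D., Li, Z., Christensen, T., Gretton, A., 2024. Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.

Minsker, S., 2017. On some extensions of Bernstein's inequality for self-adjoint operators. Statistics and Probability Letters 127, 111–119.

Newey, W.K., Powell, J.L., 2003. Instrumental variable estimation of nonparametric models. Econometrica 71, 1565–1578.

Paciorek, C.J., 2010. The importance of scale for spatial-confounding bias and precision of spatial regression estimators. Statistical Science 25, 107–125.

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A., 2009. Semiparametric minimax rates. Electronic Journal of Statistics 3, 1305–1321.

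Titchmarsh, E.C., 1939. The Theory of Functions, second ed. Oxford University Press.

Tsyawo, E.S., 2023. Feasible IV regression without excluded instruments. Econometrics Journal 26, 235–256.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.
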